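\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{remark}[thrm]{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}
\newcommand{\conv}{\stackrel{v}{\rightarrow}}

\title{Tempering Functions that Commute with Summation in the Positive Stable Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive stable distribution of index $\alpha\in(0,1)$ can be tempered by multiplying either its L\'evy measure or its density by a function $q$. The two operations arise in the limit when one tempers, respectively, the terms of a heavy-tailed sum or the sum itself. We find all tempering functions with values in $[0,1]$ for which they give the same distribution. These functions are in bijection with the finite measures on a circle, and the exponential functions correspond to the uniform measures. Some of the other solutions are smooth and strictly decreasing, but none is convex and none works at two different scales.
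\end{abstract}

\section{Introduction}

Tempered stable distributions are models for quantities that look stable over a wide range of values, but whose extreme tails are lighter. On the half-line, the basic examples are due to Tweedie (1984) \cite{Tweedie}. They have two equivalent descriptions. One can multiply a positive stable density by $e^{-ax}$ and renormalize, or one can multiply the stable L\'evy measure by $e^{-ax}$. The general theory, developed in Rosi\'nski (2007) \cite{Rosinski} and extended in \cite{RS}, keeps the second description and replaces $e^{-ax}$ by a tempering function $q$. This leads to the class of positive tempered stable (PTS) distributions. Other ways of tempering are compared in \cite{KS}.

Both operations appear in Grabchak (2018) \cite{Grabchak}. There, $q$ multiplies the \emph{distribution} of each term of a heavy-tailed sum, and in the limit the same $q$ multiplies the stable \emph{L\'evy measure}. Had $q$ been applied to the sum instead of to its terms, it would have multiplied the stable \emph{density}. This suggests a question that does not seem to have been considered: for which $q$ is the order of tempering and summation irrelevant in the limit?

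One might expect that only exponential functions have this property. The closest result that we know of points in that direction. Pitman (2003) \cite[Section 4.2]{Pitman}, see also \cite{Cerquetti}, singles out exponential tilting as the change of L\'evy density that affects the jumps only through the distribution of their sum. However, that is a condition on the joint distribution of all of the jumps, while ours concerns only the distribution of the sum.

In this paper, we answer the question for tempering functions with values in $[0,1]$, and we find that the expected answer is wrong for every $\alpha\in(0,1)$. The solutions are indexed by the finite measures on a circle, and the Tweedie distributions account for only one ray in this cone. In particular, for every continuous $P\ge0$ with period $\log\frac1{1-\alpha}$, there is a solution with
$$
q(x)=1-x\,P\left(\log\log\tfrac1x\right)+o(x)\quad\mbox{as }x\downarrow0 .
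$$
All of the solutions are smooth, all but $q\equiv1$ decay at least exponentially, and each becomes strictly decreasing after sufficient exponential tilting. We also show that each of three further conditions restores uniqueness of the Tweedie class: a derivative at zero, convexity near zero, or commutation at a second scale.

The proof turns the question into a nonlinear fixed point equation. As in the work of Durrett and Liggett (1983) \cite{DL} on the smoothing transformation, fixed points are identified by their behavior at zero, although our equation lacks the scale invariance available there. Near zero it is approximated by a linear equation of the form $H(t)=\rE[H(\rho t+\xi)]$ with $\rho>1$. Such equations with rescaling were studied in \cite{Derfel} and \cite{BDM}, from which we take the idea of building nonconstant solutions out of a random series. Log-periodic behavior in related equations goes back at least to \cite{KM}.

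We close the introduction with some notation. The symbols $\cond$, $\conv$, and $\eqd$ stand for convergence in distribution, vague convergence, and equality in distribution. Lebesgue measure on $(0,\infty)$ is denoted by $\lambda$. For a finite signed measure $\kappa$ we set $\exp^*(\kappa)=\sum_{n\ge0}\kappa^{*n}/n!$, where $\kappa^{*0}=\delta_0$. Throughout, $\alpha\in(0,1)$ and $\eta>0$ are fixed, and
$$
\rho=\frac1{1-\alpha},\qquad \sigma=\eta\,\Gamma(1-\alpha),\qquad \theta(x)=(\sigma/x)^\rho .
$$
The letter $C$ denotes a finite positive constant whose value may change from one occurrence to the next. It may depend on the parameters, functions, and measures that have been fixed, but not on running variables such as $x$, $y$, $t$, or $n$.

\section{Commuting Tempering Functions}

For a measure $\Pi$ on $(0,\infty)$ with $\int(1\wedge x)\Pi(\rd x)<\infty$, let $ID_+(\Pi)$ be the distribution with Laplace transform $z\mapsto\exp\{-\int(1-e^{-zx})\Pi(\rd x)\}$. Set
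$$
\nu(\rd x)=\eta x^{-1-\alpha}1_{x>0}\,\rd x .
$$
The positive stable distribution is $PS_\alpha(\eta)=ID_+(\nu)$. Its density $f$ is positive on $(0,\infty)$. Extended by zero, $f$ is infinitely differentiable on $\mathbb R$, and it is bounded along with each of its derivatives.

As in \cite{Grabchak}, a tempering function is a bounded Borel function $q\ge0$ on $(0,\infty)$ with $q(0+)=1$, and $PTS_\alpha(q,\eta)=ID_+(q\nu)$. When needed, we set $q(0)=1$.

\begin{defn}
A tempering function $q$ is called commuting if there is a constant $c>0$ such that $PTS_\alpha(q,\eta)$ has density $c\,q(x)f(x)$. We write $\mathcal C_\alpha(\eta)$ for the class of commuting tempering functions with $0\le q\le1$, where functions that agree almost everywhere are identified.
\end{defn}

The condition $q\le1$ means that $q(x)$ can be read as the probability of retaining an observation, or a jump, of size $x$. It holds for every nonincreasing tempering function. By Lemma \ref{lemma: fixed} below, each member of $\mathcal C_\alpha(\eta)$ has a continuous version, and we always use that version.\\

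\noindent\textbf{Examples.} \textbf{1.} The function $q\equiv1$ is commuting.
\textbf{2.} Tilting $ID_+(\Pi)$ by $e^{-ax}$ gives $ID_+(e^{-ax}\Pi(\rd x))$. Hence, if $q$ is commuting and $a\ge0$, then $e^{-ax}q(x)$ is commuting. Starting from $q\equiv1$ gives the Tweedie distributions.
\textbf{3.} Truncation, $q(x)=1_{x<a}$, is not commuting, since the corresponding PTS distribution has unbounded support.\\

The next result explains the terminology. For a distribution $\mu$ on $[0,\infty)$, let $\mu_\ell$ be the distribution proportional to $q(x/\ell)\mu(\rd x)$. For an integer-valued random variable $S\ge0$ and $\gamma\in[0,1]$, the thinning $\gamma\circ S$ is, given $S$, binomial with parameters $S$ and $\gamma$.

\begin{prop}\label{prop: order}
Let $q$ be a tempering function that is continuous almost everywhere. Assume that $t\mapsto\mu((t,\infty))$ is regularly varying with index $-\alpha$ and that $\alpha n\mu((\ell_n,\infty))\to\eta$. Let $S_n$ have distribution $(\mu_{\ell_n})^{*n}$ and let $S_n'$ have distribution $(\mu^{*n})_{\ell_n}$. Then $S_n/\ell_n$ and $S_n'/\ell_n$ converge in distribution, and the limits coincide if and only if $q$ is commuting. If $\mu$ is supported on the integers, the same is true of $\ell_n^{-1}\circ S_n$ and $\ell_n^{-1}\circ S_n'$.
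\end{prop}

\begin{proof}
Choose $a_n$ with $n\mu((1/a_n,\infty))\to1$. Theorem 7 of \cite{Grabchak} states that, if $a_n\ell_n\to b\in(0,\infty)$, then $a_nS_n\cond PTS_\alpha(q(\cdot/b),\alpha)$. Here $b=(\alpha/\eta)^{1/\alpha}$, and so $S_n/\ell_n\cond PTS_\alpha(q,\eta)$. The case $q\equiv1$ shows that, if $U_n$ has distribution $\mu^{*n}$, then $U_n/\ell_n\cond PS_\alpha(\eta)$. Thus, for bounded continuous $\psi$,
$$
\rE[\psi(S_n'/\ell_n)]=\frac{\rE[(\psi q)(U_n/\ell_n)]}{\rE[q(U_n/\ell_n)]}\to\frac{\int\psi qf\,\rd x}{\int qf\,\rd x}.
$$
This proves the first part. By Lemma 9 of \cite{Grabchak}, the thinned variables converge to Poisson mixtures whose mixing distributions are these two limits. A Poisson mixture determines its mixing distribution.
\end{proof}

In the integer-valued case, the limit of $\ell_n^{-1}\circ S_n$ is the discrete tempered stable distribution of \cite{Grabchak}. Thus, the same class of functions settles the question in the positive and in the discrete setting.

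\section{Log-Periodic Measures}

In this section we describe the objects that index $\mathcal C_\alpha(\eta)$.

\begin{defn}
Let $\mathcal M$ be the class of Borel measures $m$ on $(0,\infty)$ that are finite on compact sets and satisfy $m(\rho A)=\rho\, m(A)$ for every Borel set $A$.
\end{defn}

The condition says that $w^{-1}m(\rd w)$ is invariant under multiplication by $\rho$. Passing to the variable $\log w$ therefore identifies $\mathcal M$ with the finite measures on the circle $\mathbb R/(\log\rho)\mathbb Z$. The multiples of $\lambda$ correspond to the uniform measures. Summing over the intervals $(\rho^k,\rho^{k+1}]$ shows that $m((0,L])\le CL$ for all $L>0$.

Let $G$ have a gamma distribution with shape $1-\alpha$ and rate $1$, let $\xi=\rho\log\sigma-\log G$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. The random variable
$$
Z=\sum_{k=1}^\infty\rho^{-k}\xi_k
$$
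has a continuous density $\varphi$ with $0<\varphi(s)\le Ce^{-|s|}$, see Lemma \ref{lemma: phi}. For $m\in\mathcal M$ we define
$$
H_m(t)=\int_{(0,\infty)}\varphi(w-t)\,m(\rd w),\qquad t\in\mathbb R .
$$

\noindent\textbf{Examples.} \textbf{1.} If $m=a\lambda$, then $H_m(t)\to a$ as $t\to\infty$.
\textbf{2.} Let $m(\rd w)=P(\log w)\rd w$, where $P\ge0$ is continuous with period $\log\rho$. Then $H_m(t)=\rE[P(\log(t+Z))1_{t+Z>0}]$. Since $P$ is bounded and uniformly continuous, $H_m(t)=P(\log t)+o(1)$ as $t\to\infty$.
\textbf{3.} If $m=\sum_{k\in\mathbb Z}\rho^k\delta_{\rho^k}$, then $H_m(\rho^k)\ge\varphi(0)\rho^k$, so $H_m$ is unbounded.

\section{Main Results}

We begin with the classification. The three theorems of this section are proved in Section \ref{sec: proofs}.

\begin{thrm}\label{thrm: main}
For every $m\in\mathcal M$ there is exactly one $q\in\mathcal C_\alpha(\eta)$ such that
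\begin{equation}\label{eq: main}
q(x)=1-xH_m\left(\log\tfrac1x\right)+O(x^{1+\alpha})\quad\mbox{as }x\downarrow0 .
\end{equation}
Denote it by $q_m$. The map $m\mapsto q_m$ is a bijection from $\mathcal M$ onto $\mathcal C_\alpha(\eta)$. Its inverse is given by
\begin{equation}\label{eq: inverse}
H(\rho^nw)\,\rd w\conv m(\rd w)\ \mbox{ on }(0,\infty),\quad\mbox{where }H(t)=e^t\left(1-q_m(e^{-t})\right).
\end{equation}
Further, $q_0\equiv1$ and $q_{m+a\lambda}(x)=e^{-ax}q_m(x)$ for every $a\ge0$.
\end{thrm}

The proof obtains $q_m$ from an explicit iteration, which converges at a geometric rate on bounded intervals. The second example of the previous section gives the following.

\begin{cor}
For every continuous $P\ge0$ with period $\log\rho$ there is a $q\in\mathcal C_\alpha(\eta)$ with $q(x)=1-xP(\log\log\frac1x)+o(x)$ as $x\downarrow0$. If $P$ is not constant, then $q$ is not an exponential function.
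\end{cor}

Next, we show that these functions do lighten the tails, and that they can be taken to be monotone.

\begin{thrm}\label{thrm: shape}
Let $m\in\mathcal M$.
\begin{enumerate}
\item The function $q_m$ is strictly positive and infinitely differentiable on $(0,\infty)$.
\item If $m\ne0$, there is a $\gamma>0$ such that $q_m(x)\le Ce^{-\gamma x}$ for all $x>0$.
\item For all sufficiently large $a$, the function $q_{m+a\lambda}$ is strictly decreasing on $(0,\infty)$.
\end{enumerate}
\end{thrm}

A PTS distribution with a decreasing tempering function is self-decomposable, see Corollary 15.11 in \cite{Sato}. Hence commutation does not characterize the Tweedie class even among self-decomposable PTS distributions with all moments finite. The following conditions are enough.

\begin{thrm}\label{thrm: rigid}
For $q\in\mathcal C_\alpha(\eta)$ the following are equivalent.
\begin{enumerate}
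\item $q(x)=e^{-ax}$ for some $a\ge0$.
\item $q$ is convex on $(0,\epsilon)$ for some $\epsilon>0$.
\item $(1-q(x))/x$ has a limit in $[0,\infty]$ as $x\downarrow0$.
\item $q\in\mathcal C_\alpha(\eta')$ for some positive $\eta'\ne\eta$.
\end{enumerate}
\end{thrm}

The tempering functions of \cite{Rosinski} are completely monotone, and hence convex. Within that class, only the exponentials commute. In the setting of Proposition \ref{prop: order}, the last condition says that commutation for two different limits of $n\mu((\ell_n,\infty))$ forces $q$ to be exponential.

\begin{remark}
Let $q$ be a commuting tempering function that may exceed $1$. If $\limsup_{x\downarrow0}(q(x)-1)/x<\infty$, then $e^{-ax}q(x)\le1$ for large $a$, and so $q(x)=e^{ax}q_m(x)$ almost everywhere for some $m\in\mathcal M$. We make no claim about tempering functions for which this upper limit is infinite.
\end{remark}

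\begin{remark}
The nonexponential solutions depend on the presence of arbitrarily small jumps. Let $(p_k)_{k\ge0}$ be a compound Poisson distribution with L\'evy measure $(\nu_k)_{k\ge1}$, where $\nu_1>0$. A discrete stable distribution is an example. Suppose that $w_0=1$ and that the compound Poisson distribution with L\'evy measure $(w_k\nu_k)$ is proportional to $(w_kp_k)$. Applying the recursion $kp_k=\sum_{j=1}^kj\nu_jp_{k-j}$ to both distributions gives $\sum_{j=1}^{k-1}j\nu_jp_{k-j}(w_k-w_jw_{k-j})=0$. By induction, $w_k=w_1^k$.
\end{remark}

\section{Proofs}\label{sec: proofs}

The idea is as follows. Given that a stable random variable takes a small value $x$, most of that value comes from jumps of order $x^\rho$. Commutation therefore relates $q$ near $x$ to $q$ near $x^\rho$, and the map $x\mapsto x^\rho$ preserves $\log\log\frac1x$ modulo $\log\rho$. To make this precise we need estimates for
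$$
\omega(x)=\frac{f'(x)}{f(x)}\qquad\mbox{and}\qquad r_x(y)=\frac{f(x-y)}{f(x)},\qquad x>0,\ y\ge0 .
$$

We use two classical formulas. The first is the series expansion in Section XVII.6 of \cite{Feller}. It shows that $f(x)=x^{-1}\Phi(x^{-\alpha})$, where $\Phi$ is entire, $\Phi(0)=0$, and $\Phi'(0)=\eta$. Hence
\begin{equation}\label{eq: infinity}
x^{1+\alpha}f(x)\to\eta\quad\mbox{and}\quad\omega(x)=-\frac{1+\alpha}x+O(x^{-1-\alpha})\quad\mbox{as }x\to\infty .
\end{equation}
The second is Zolotarev's integral, see \cite{Kanter}. With $\tau=x\theta(x)/(\rho-1)$ and $\operatorname{sinc}v=v^{-1}\sin v$, it reads
$$
\int_0^xf(y)\rd y=\frac1\pi\int_0^\pi e^{-\tau(1+W(v))}\rd v,
$$
where
$$
1+W(v)=\left[\frac{\operatorname{sinc}^\alpha(\alpha v)\operatorname{sinc}^{1-\alpha}((1-\alpha)v)}{\operatorname{sinc}v}\right]^\rho .
$$
The function $W$ is increasing on $(0,\pi)$, and $W(v)/v^2\to\alpha/2$ as $v\downarrow0$.

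\begin{lemma}\label{lemma: r}
There is an $x_0\in(0,1)$ such that, for $0<x\le x_0$ and $y,z>0$,
\begin{gather}
r_x(y+z)\le r_x(y)r_x(z),\qquad r_x(y)\le e^{-\theta(x)y/2},\label{eq: r1}\\
\left|r_x(y)-e^{-\theta(x)y}\right|\le Cx^{\rho-1}e^{-\theta(x)y/8},\label{eq: r2}\\
0\le\partial_xr_x(y)\le Cx^{-1}e^{-\theta(x)y/8}.\label{eq: r3}
\end{gather}
\end{lemma}

\begin{proof}
Since $\rd\tau/\rd x=-\theta(x)$, we have $f(x)=\pi^{-1}\theta(x)e^{-\tau}J(\tau)$, where $J(\tau)=\int_0^\pi(1+W)e^{-\tau W}\rd v$. By Laplace's method, for $j=0,1,2$, the quantity $(-1)^j\tau^{j+1/2}J^{(j)}(\tau)$ has a finite positive limit as $\tau\to\infty$. Thus $(\log J)'=O(\tau^{-1})$ and $(\log J)''=O(\tau^{-2})$, which gives
$$
\omega(x)=\theta(x)+O(x^{-1}),\qquad\omega'(x)=-\rho\,\theta(x)/x+O(x^{-2})\quad\mbox{as }x\downarrow0 .
$$
Since $x\theta(x)\to\infty$, we can choose $x_0$ so that $\theta/2\le\omega\le2\theta$, $\omega'<0$, and $f''/f=\omega^2+\omega'>0$ on $(0,x_0]$. Concavity of $\log f$ on this interval gives \eqref{eq: r1}.

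Write $s=\theta(x)y$ and $N=x\theta(x)=\sigma^\rho x^{1-\rho}$. Both $r_x(y)$ and $e^{-s}$ are at most $e^{-s/2}$. If $y\le x/2$, then
$$
|\log r_x(y)+s|\le\int_0^y|\omega(x-v)-\theta(x)|\rd v\le C(s+s^2)/N,
$$
so $|r_x(y)-e^{-s}|\le C(s+s^2)e^{-s/2}/N$. If $y>x/2$, then $s>N/2$ and $e^{-s/2}\le Ce^{-s/8}/N$. This proves \eqref{eq: r2}.

For $y\ge x$ the derivative in \eqref{eq: r3} vanishes. For $y<x$ it equals $r_x(y)(\omega(x-y)-\omega(x))\ge0$. If $y\le x/2$, this is at most $Cse^{-s/2}/x$. If $x/2<y<x$, then $s<N$ and, since $f'$ is increasing, the derivative is at most
$$
f'(x/2)/f(x)=\omega(x/2)r_x(x/2)\le Cx^{-1}Ne^{-N/4}\le Cx^{-1}e^{-s/8}.\qedhere
$$
\end{proof}

We will often combine these bounds with the fact that, for $p>\alpha$,
\begin{equation}\label{eq: gamma}
\int e^{-\theta(x)y/8}\,y^p\,\nu(\rd y)=Cx^{\rho(p-\alpha)} .
\end{equation}

We now formulate commutation as a fixed point equation. Let $\mathcal D$ be the class of Borel functions $q:(0,\infty)\to[0,1]$ for which the measure $\kappa_q=(1-q)\nu$ has finite total mass $\Lambda_q$. For $q\in\mathcal D$, Borel $u\ge0$, and $x>0$, define
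\begin{gather}
Rq(x)=\frac{(f*\exp^*(-\kappa_q))(x)}{f(x)}=\sum_{n=0}^\infty\frac{(-1)^n}{n!}\int r_x(y)\,\kappa_q^{*n}(\rd y),\label{eq: R}\\
Mu(x)=\int r_x(y)u(y)\,\nu(\rd y).\nonumber
\end{gather}
Since $\exp^*(-\kappa_q)$ is a finite signed measure, $Rq$ is infinitely differentiable, and the series can be differentiated term by term.

\begin{lemma}\label{lemma: R}
Let $q,\tilde q\in\mathcal D$ and $u=1-q$. Then $e^{\Lambda_q}fRq$ is a density of $ID_+(q\nu)$, $0\le Rq\le1$, and
\begin{equation}\label{eq: Lip}
|Rq-R\tilde q|\le M|q-\tilde q| .
\end{equation}
Further, $Mu$ is nondecreasing on $(0,x_0]$, $Mu(0+)=0$, and, for all small $x$,
\begin{equation}\label{eq: second}
|1-Rq(x)-Mu(x)|\le(Mu(x))^2 .
\end{equation}
\end{lemma}

\begin{proof}
The Laplace transform of $fRq$ is
$$
\exp\left\{-\int(1-e^{-zy})\nu(\rd y)-\int e^{-zy}\kappa_q(\rd y)\right\}
=e^{-\Lambda_q}\exp\left\{-\int(1-e^{-zy})q(y)\nu(\rd y)\right\}.
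$$
This proves the first claim and shows that $Rq\ge0$. Suppose that $q\le\tilde q$ and let $\zeta=(\tilde q-q)\nu$. Then $fR\tilde q=(fRq)*\exp^*(\zeta)\ge fRq$. Taking $\tilde q\equiv1$ gives $Rq\le1$. Since $\exp^*(\zeta)-\delta_0\le\exp^*(\zeta)*\zeta$, we also have
$$
0\le fR\tilde q-fRq\le(fR\tilde q)*\zeta\le f*\zeta=f\,M(\tilde q-q).
$$
For a general pair, \eqref{eq: Lip} follows by applying this to $q\wedge\tilde q$ and $q\vee\tilde q$.

Monotonicity of $Mu$ follows from \eqref{eq: r3}. For $x\le x_0$, \eqref{eq: r1} gives $Mu(x)\le\kappa_q((0,x))$ and $\int r_x\,\rd\kappa_q^{*n}\le(Mu(x))^n$. The first bound shows that $Mu(0+)=0$. The second gives \eqref{eq: second}, because $e^v-1-v\le v^2$ for $v\in[0,1]$.
\end{proof}

\begin{lemma}\label{lemma: fixed}
Up to equality almost everywhere, $\mathcal C_\alpha(\eta)=\{q\in\mathcal D:Rq=q\}$. Each fixed point $q$ satisfies, for all $x>0$,
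\begin{equation}\label{eq: binary}
q(x)=\int_0^xq(x-z)q(z)p_x(z)\rd z,\quad\mbox{where }p_x(z)=\frac{\eta(x-z)^{-\alpha}f(z)}{xf(x)}
\end{equation}
is a probability density on $(0,x)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma: R}, $Rq(0+)=1$ for every $q\in\mathcal D$, and every fixed point is a commuting tempering function. Conversely, let $q\in\mathcal C_\alpha(\eta)$ with constant $c$. Let $T_1$ and $T_2$ be independent with distributions $ID_+(q\nu)$ and $ID_+((1-q)\nu)$, so that $T=T_1+T_2$ has density $f$. For $x>0$,
$$
0<\mathbb P(T\le x)\le\mathbb P(T_1\le x)\mathbb P(T_2\le x)\le c\,\mathbb P(T\le x)\mathbb P(T_2\le x).
$$
Hence $\exp\{-\int(1-q)\rd\nu\}=\mathbb P(T_2=0)\ge1/c$, and $q\in\mathcal D$. Lemma \ref{lemma: R} now gives $cq=e^{\Lambda_q}Rq$ almost everywhere. Letting $x\downarrow0$ shows that $c=e^{\Lambda_q}$. Thus $Rq$ is a version of $q$, and this version is a fixed point.

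Differentiating the Laplace transform of the density $g=cqf$ of $ID_+(q\nu)$ gives the standard identity $xg(x)=\int_0^xg(x-y)\,yq(y)\nu(\rd y)$. By continuity it holds for all $x>0$, and this is \eqref{eq: binary}. The case $q\equiv1$ shows that $p_x$ integrates to one.
\end{proof}

The next lemma is an a priori estimate, which holds without any assumption on the rate at which $q$ approaches $1$.

\begin{lemma}\label{lemma: apriori}
If $q\in\mathcal C_\alpha(\eta)$, then $1-q(x)=O(x^{1-\epsilon})$ as $x\downarrow0$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $u=1-q$ and $v=Mu$. By \eqref{eq: second}, $v/2\le u\le2v$ near zero. By \eqref{eq: r2}, for small $x$ and $x^\rho\le y\le2x^\rho$ we have $r_x(y)\ge\frac12e^{-2\sigma^\rho}$. Since $v$ is nondecreasing, there is an $x_1\in(0,x_0]$ such that, for $x\le x_1$,
$$
v(x)\ge\int_{x^\rho}^{2x^\rho}r_x(y)u(y)\nu(\rd y)\ge C^{-1}x^{-\alpha\rho}v(x^\rho).
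$$
As $\rho-\alpha\rho=1$, this says that $v(x^\rho)/x^\rho\le Cv(x)/x$. Every $x\le x_1$ can be written as $y^{\rho^n}$ with $y\in[x_1^\rho,x_1]$ and $\rho^n\le\log x/\log x_1$. Iterating $n$ times shows that $v(x)/x$ is at most a constant multiple of a fixed power of $\log\frac1x$.
\end{proof}

We now linearize $R$ near zero. For a function $H$ on $\mathbb R$ let
$$
QH(t)=\rE[H(\rho t+\xi)].
$$
If $H\ge0$ and $u(y)=yH(\log\frac1y)$, then the substitution $y=s/\theta(x)$ and the identity $\sigma\theta(x)^{\alpha-1}=x$ give
\begin{equation}\label{eq: Q}
\int e^{-\theta(x)y}u(y)\nu(\rd y)=x\,QH\left(\log\tfrac1x\right),\qquad x>0.
\end{equation}

\begin{lemma}\label{lemma: linear}
Let $q:(0,\infty)\to[0,1]$ be a Borel function such that $u=1-q$ is $O(x^{1-\epsilon})$ at zero for every $\epsilon>0$. Let $H(t)=e^tu(e^{-t})$. Then $q\in\mathcal D$ and
$$
1-Rq(x)=x\,QH\left(\log\tfrac1x\right)+O(x^{1+\alpha})\quad\mbox{as }x\downarrow0 .
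$$
\end{lemma}

\begin{proof}
For $0<\epsilon<1-\alpha$ we have $u(y)\le Cy^{1-\epsilon}$ for all $y>0$, and $q\in\mathcal D$. By \eqref{eq: r1} and \eqref{eq: gamma}, $Mu(x)=O(x^{1-\rho\epsilon})$. By \eqref{eq: second}, \eqref{eq: r2}, \eqref{eq: gamma}, and \eqref{eq: Q}, the error in the statement is $O(x^{2-2\rho\epsilon}+x^{\rho-\rho\epsilon})$. Both $2$ and $\rho$ exceed $1+\alpha$, so it suffices to take $\epsilon$ small.
\end{proof}

Let $Z_n=\sum_{k=1}^n\rho^{-k}\xi_k$ and let $\varphi_n$ be its density. For $n\ge1$,
\begin{equation}\label{eq: Qn}
Q^nH(t)=\rE[H(\rho^n(t+Z_n))]=\int_{\mathbb R}\varphi_n(w-t)H(\rho^nw)\rd w .
\end{equation}
We also record the following consequence of the mean value theorem. If $\psi\in C^1_c(\mathbb R)$ and $\tilde m$ is a measure with $\tilde m([-L,L])\le KL$ for all $L>0$, then
\begin{equation}\label{eq: shift}
\int|\psi(w-a)-\psi(w)|\,\tilde m(\rd w)\le CK|a|(1+|a|),\qquad a\in\mathbb R,
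\end{equation}
where $C$ depends only on $\psi$.

\begin{lemma}\label{lemma: phi}
The densities $\varphi_n$ and $\varphi$ are continuous, strictly positive, and bounded by $Ce^{-|s|}$, and $\varphi_n\to\varphi$ uniformly. For $m\in\mathcal M$ we have $H_m(t)\le C(1+|t|)$, $QH_m=H_m$, and
\begin{equation}\label{eq: test}
\int\psi(w)H_m(\rho^nw)\rd w=\rE\int\psi(w-\rho^{-n}Z)\,m(\rd w),\qquad\psi\in C_c^1(\mathbb R).
\end{equation}
In particular, $H_m(\rho^nw)\rd w\conv m(\rd w)$.
\end{lemma}

\begin{proof}
A change of variables gives $\varphi_1(s)=\rho\eta\exp\{-s-\sigma^\rho e^{-\rho s}\}$. This function is positive, Lipschitz, and bounded by $Ce^{-|s|}$. Let $V=\sum_{k\ge2}\rho^{-k}|\xi_k|$. Since $\rE[e^{\rho^{-2}|\xi|}]<\infty$, Jensen's inequality gives
$$
\rE[e^V]\le\prod_{k\ge2}\left(\rE[e^{\rho^{-2}|\xi|}]\right)^{\rho^{2-k}}<\infty .
$$
The claims about the densities now follow from $\varphi_n(s)=\rE[\varphi_1(s-Z_n+Z_1)]$ and the corresponding formula for $\varphi$. Next,
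$$
H_m(t)\le C\sum_{j\ge0}e^{-j}m((0,|t|+j+1])\le C(1+|t|).
$$
The scaling property of $m$ is equivalent to $\rho\int F(\rho w)m(\rd w)=\int F\rd m$ for Borel $F\ge0$. Since $Z\eqd(\xi+Z)/\rho$, with $\xi$ independent of $Z$, we have $\varphi(s)=\rho\,\rE[\varphi(\rho s-\xi)]$. Therefore
$$
H_m(t)=\rE\int\rho\,\varphi(\rho w-\rho t-\xi)\,m(\rd w)=\rE[H_m(\rho t+\xi)].
$$
By Fubini's theorem, the left side of \eqref{eq: test} is $\rho^{-n}\rE\int\psi(\rho^{-n}(w-Z))m(\rd w)$, and scaling turns this into the right side. The convergence follows from \eqref{eq: shift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: main}]
\emph{Existence and uniqueness.} Fix $m\in\mathcal M$ and let $\mathcal D_m$ be the class of Borel functions $q:(0,\infty)\to[0,1]$ satisfying \eqref{eq: main}. Since $H_m(t)\le C(1+|t|)$, Lemma \ref{lemma: linear} applies to each of them. In particular, $\mathcal D_m\subset\mathcal D$.

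Let $u_m(x)=xH_m(\log\frac1x)$ and $q^{(0)}=1-(u_m\wedge1)$. Then $q^{(0)}\in\mathcal D_m$. The function $u_m-(u_m\wedge1)$ vanishes near zero and is at most $Cy(1+|\log y|)$, so it is at most $Cy^{1+\alpha}$. By \eqref{eq: gamma}, replacing $u_m\wedge1$ by $u_m$ changes the left side of \eqref{eq: Q} by $O(x^\rho)$. Hence Lemma \ref{lemma: linear} and the identity $QH_m=H_m$ give $Rq^{(0)}\in\mathcal D_m$.

Let $j(x)=x^{1+\alpha}$. We have
$$
\frac{Mj(x)}{j(x)}=\frac{\eta\int_0^xf(z)\rd z}{x^{1+\alpha}f(x)}=\int_0^x\left(1-\frac zx\right)^\alpha p_x(z)\rd z<1 .
$$
This ratio is continuous. It tends to zero as $x\downarrow0$, since $Mj(x)=O(x^\rho)$ by \eqref{eq: r1} and \eqref{eq: gamma}. Thus its supremum $\beta_L$ over $(0,L]$ is less than $1$ for every $L>0$. Write $\|v\|_L=\sup_{0<x\le L}|v(x)|/j(x)$. For $q,\tilde q\in\mathcal D_m$, the quantity $\|q-\tilde q\|_L$ is finite. Since $r_x(y)=0$ for $y\ge x$, \eqref{eq: Lip} gives
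$$
\|Rq-R\tilde q\|_L\le\beta_L\|q-\tilde q\|_L .
$$
Taking $\tilde q=q^{(0)}$ shows that $R$ maps $\mathcal D_m$ into itself. It follows that $R^nq^{(0)}$ converges, with respect to every $\|\cdot\|_L$, to a fixed point $q_m\in\mathcal D_m$, and that $\mathcal D_m$ contains no other fixed point. By Lemma \ref{lemma: fixed}, this proves the first statement.

\emph{Injectivity.} By \eqref{eq: main}, the function $H$ in \eqref{eq: inverse} satisfies $H(t)-H_m(t)=O(e^{-\alpha t})$ as $t\to\infty$. Thus \eqref{eq: inverse} follows from Lemma \ref{lemma: phi}, and $q_m$ determines $m$.

\emph{Surjectivity.} Let $q\in\mathcal C_\alpha(\eta)$, $H(t)=e^t(1-q(e^{-t}))$, and $\Delta=H-QH$. By Lemmas \ref{lemma: fixed}, \ref{lemma: apriori}, and \ref{lemma: linear}, $\Delta(t)=O(e^{-\alpha t})$ as $t\to\infty$. For all $t$ we have $0\le H(t)\le e^t$ and, by \eqref{eq: Q}, $0\le QH(t)\le\Lambda_qe^t$. Hence $|\Delta(t)|\le Ce^{-\alpha|t|}$ on $\mathbb R$. Using \eqref{eq: Qn} and $|w-t|\ge\alpha|t|-\alpha|w|$, we get, for $k\ge1$,
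$$
|Q^k\Delta(t)|\le C\int_{\mathbb R}e^{-|w-t|-\alpha\rho^k|w|}\rd w\le\frac{Ce^{-\alpha|t|}}{\rho^k-1}.
$$
Since $H-Q^nH=\sum_{k=0}^{n-1}Q^k\Delta$, it follows that
\begin{equation}\label{eq: close}
|H(t)-Q^nH(t)|\le Ce^{-\alpha|t|},\qquad t\in\mathbb R,\ n\ge1 .
\end{equation}

Define measures on $\mathbb R$ by $m_n(\rd w)=H(\rho^nw)\rd w$. By Lemma \ref{lemma: phi}, the $\varphi_n$ are bounded away from zero on $[0,1]$, uniformly in $n$. Taking $t=0$ in \eqref{eq: Qn} and \eqref{eq: close} therefore gives $m_n([0,1])\le C$, that is, $\int_0^{\rho^n}H(t)\rd t\le C\rho^n$. Along with $H(t)\le e^t$, this implies that $\int_{-L}^LH(t)\rd t\le CL$ for all $L>0$. Equivalently,
\begin{equation}\label{eq: growth}
m_n([-L,L])\le CL,\qquad L>0,\ n\ge1 .
\end{equation}
For $\psi\in C_c^1(\mathbb R)$, the identity $H=QH+\Delta$ gives
$$
\int\psi\,\rd m_n=\rE\int\psi(w-\rho^{-n-1}\xi)\,m_{n+1}(\rd w)+\int\psi(w)\Delta(\rho^nw)\rd w .
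$$
The last term is $O(\rho^{-n})$. By \eqref{eq: shift} and \eqref{eq: growth}, the first term on the right is $\int\psi\,\rd m_{n+1}+O(\rho^{-n})$. Thus $\int\psi\,\rd m_n$ is a Cauchy sequence, and $m_n$ converges vaguely on $\mathbb R$ to a measure $m$. This measure also satisfies \eqref{eq: growth}, so $m(\{0\})=0$. Since $m_n((-\infty,0))\le\rho^{-n}$, it is concentrated on $(0,\infty)$. Since $m_n(\rho A)=\rho\,m_{n+1}(A)$ for all Borel $A$, it belongs to $\mathcal M$.

The uniform convergence of $\varphi_n$, their common exponential bound, and \eqref{eq: growth} allow us to pass to the limit in \eqref{eq: Qn}. This gives $Q^nH(t)\to H_m(t)$. By \eqref{eq: close}, $|H(t)-H_m(t)|\le Ce^{-\alpha|t|}$. Thus $q$ satisfies \eqref{eq: main}, and $q=q_m$.

Finally, it is clear that $q_0\equiv1$. The function $e^{-ax}q_m(x)$ belongs to $\mathcal C_\alpha(\eta)$, and
$$
\frac{1-e^{-ax}q_m(x)}x=\frac{1-q_m(x)}x+a+o(1)\quad\mbox{as }x\downarrow0 .
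$$
By \eqref{eq: inverse}, it corresponds to $m+a\lambda$.
\end{proof}

For the monotonicity statement in Theorem \ref{thrm: shape} we need one more estimate.

\begin{lemma}\label{lemma: logder}
If $q\in\mathcal C_\alpha(\eta)$, then $q>0$, and $S=q'/q$ is bounded above on $(0,\infty)$.
\end{lemma}

\begin{proof}
If $q$ had a zero, it would have a smallest one, and there the right side of \eqref{eq: binary} would be positive. Thus $q>0$ and $S$ is continuous.

We first consider small $x$. Differentiate $q=Rq$ in \eqref{eq: R}. By \eqref{eq: r3}, the term with $n=1$ is nonpositive, and
$$
q'(x)\le\frac Cx\sum_{n\ge2}\frac1{n!}\left(\int e^{-\theta(x)y/8}\kappa_q(\rd y)\right)^n .
$$
By Lemma \ref{lemma: apriori} and \eqref{eq: gamma}, the right side is $O(x^{1-2\rho\epsilon})$ for every small $\epsilon>0$. Hence $S$ is bounded above on $(0,1]$.

We now consider large $x$. Let $k(y)=\eta y^{-\alpha}q(y)$, $g=qf$, and $I(x)=xg(x)$. By \eqref{eq: binary}, $\pi_x(z)=k(x-z)g(z)/I(x)$ is a probability density on $(0,x)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Then
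$$
I(x)=\int_0^x\chi(z/x)k(x-z)g(z)\rd z+\int_0^x[1-\chi(1-y/x)]k(y)g(x-y)\rd y .
$$
The cutoffs keep $x-z$ and $x-y$ at least $x/3$, so we may differentiate under the integrals. Writing $y=x-z$ and evaluating $\chi$ and $\chi'$ at $z/x$, we obtain
\begin{equation}\label{eq: S}
S(x)=\int_0^x\left[\chi S(y)+(1-\chi)S(z)+\mathcal E_x(z)\right]\pi_x(z)\rd z,
\end{equation}
where
$$
\mathcal E_x(z)=-\frac{\alpha\chi}y+(1-\chi)\omega(z)-\frac{1+\chi'}x-\omega(x).
$$
By \eqref{eq: infinity}, there are $K>0$ and $x_2\ge3$ such that, for $x\ge x_2$,
$$
\mathcal E_x(z)\le\begin{cases}
\alpha Kx^{-1-\alpha}, & 0<z\le x/3,\\
K/x, & x/3<z<2x/3,\\
0, & 2x/3\le z<x .
\end{cases}
$$
Indeed, in the first range $\mathcal E_x(z)=\alpha/x-\alpha/y+O(x^{-1-\alpha})$, in the second range each term is $O(1/x)$, and in the third range $\mathcal E_x(z)\le-1/x+O(x^{-1-\alpha})$.

Choose $A$ so large that $A>\max_{[1,x_2]}S$, $\alpha A\ge3K$, and $h=K/A$ satisfies
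$$
3h\le x_0,\qquad q\ge\tfrac12\mbox{ on }(0,3h],\qquad f(2h)>2e^{4K}f(h).
$$
The last condition can be met because $f(h)/f(2h)=r_{2h}(h)\to0$ as $h\downarrow0$, by \eqref{eq: r1}. Let $b(x)=A(2-x^{-\alpha})$, so that $A\le b\le2A$ on $[1,\infty)$. It suffices to show that $S<b$ on $[1,\infty)$.

If not, let $x$ be the first point of $[1,\infty)$ at which $S(x)=b(x)$. Then $x>x_2$. By concavity of $b$, we have $S(v)\le S(x)-\alpha Ax^{-1-\alpha}(x-v)$ for $1\le v\le x$. In \eqref{eq: S}, $y\ge1$ when $\chi\ne0$, and $z\ge1$ when $\chi\ne1$. Hence
$$
0\le\int_0^x\left[\mathcal E_x(z)-\alpha Ax^{-1-\alpha}\left(\chi z+(1-\chi)y\right)\right]\pi_x(z)\rd z .
$$
In the third range the bracket is nonpositive. In the second it is at most $K/x-\alpha Ax^{-\alpha}/3\le0$. In the first it is at most $\alpha Kx^{-1-\alpha}(1-z/h)$. Since $3h\le x/3$, we conclude that
$$
\int_{2h}^{3h}\pi_x(z)\rd z\le\int_0^h\pi_x(z)\rd z .
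$$
On the other hand, $S\le2A$ on $[1,x]$ and $f$ is increasing on $(0,3h]$. Thus, for $0<z<h$,
$$
\frac{\pi_x(z+2h)}{\pi_x(z)}\ge\frac{q(x-z-2h)}{q(x-z)}\cdot\frac{q(z+2h)}{q(z)}\cdot\frac{f(z+2h)}{f(z)}\ge e^{-4K}\cdot\frac12\cdot\frac{f(2h)}{f(h)}>1 .
$$
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: shape}]
Write $q=q_m$. It is smooth because $q=Rq$, and it is positive by Lemma \ref{lemma: logder}. By the same lemma, $q_{m+a\lambda}(x)=e^{-ax}q(x)$ has a negative derivative for every $a\ge0$ that exceeds $\sup q'/q$. This proves the first and third parts.

Now let $m\ne0$. If $q(x)=1$ for some $x>0$, then \eqref{eq: binary} forces $q=1$ on $(0,x]$, and \eqref{eq: inverse} gives $m=0$. Thus $q<1$ everywhere, and we can fix $b$ with $\max_{[1,2]}q<b<1$. By \eqref{eq: infinity},
$$
p:=\inf_{x\ge3}\int_1^2p_x(z)\rd z>0 .
$$
Choose $B>1$ with $pb+(1-p)B<1$. Then choose $\gamma>0$ so small that $\tilde q(x)=e^{\gamma x}q(x)$ satisfies $\tilde q<B$ on $(0,3]$ and $\tilde q\le b$ on $[1,2]$. The function $\tilde q$ also solves \eqref{eq: binary}. If there were a first point $x>3$ with $\tilde q(x)=B$, we would have
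$$
B\le B\int_0^x\tilde q(z)p_x(z)\rd z\le B\left(pb+(1-p)B\right)<B .
$$
Hence $q(x)\le Be^{-\gamma x}$ for all $x>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: rigid}]
The first condition implies the other three. The second implies the third, since it makes $(1-q(x))/x$ monotone near zero. Write $q=q_m$ and let $H$ be as in \eqref{eq: inverse}. If the third condition holds, then $H(t)\to a\in[0,\infty]$ as $t\to\infty$. Since $m$ is finite on compact sets, \eqref{eq: inverse} shows that $a<\infty$ and $m=a\lambda$. Thus $q(x)=e^{-ax}$.

Finally, assume the fourth condition. Formula \eqref{eq: inverse} does not involve $\eta$, so $q$ corresponds to the same $m$ under $\eta$ and under $\eta'$. Replacing $\eta$ by $\eta'$ replaces $Z$ by $Z+d$, where $d=\alpha^{-1}\log(\eta'/\eta)\ne0$. By \eqref{eq: main}, the two versions of $H_m(t)$ differ by $O(e^{-\alpha t})$ as $t\to\infty$. Let $\psi$ be smooth with compact support in $(0,\infty)$. Applying \eqref{eq: test} under both parameters gives, for some $\delta>0$,
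$$
\rE\int\rho^n\left[\psi(w-\rho^{-n}Z)-\psi(w-\rho^{-n}(Z+d))\right]m(\rd w)=O\left(\rho^ne^{-\delta\rho^n}\right).
$$
The integrand converges to $d\,\psi'(w)$. It is bounded in absolute value by $C1_{w\le C+|Z|}$, which is integrable since $m((0,L])\le CL$ and $\rE|Z|<\infty$. Hence $\int\psi'\,\rd m=0$ for all such $\psi$. In other words, the distributional derivative of $m$ vanishes on $(0,\infty)$. Thus $m=a\lambda$ for some $a\ge0$, and $q(x)=e^{-ax}$.
\end{proof}

\end{document}
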